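\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\relu}{ReLU}

\title{A Short Proof of the Universality of\\ Coupling-Based Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the universality theorem of
\citet{draxler2024} for well-conditioned affine coupling flows. Their result says
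that the loss improvement available to one more block can be driven to zero, and
that it vanishes only at the standard normal distribution. The original argument
combines a formula for the optimal block, a universal approximation theorem, and
two characterization theorems from multivariate statistics. Ours needs none of
these. We test the loss against a small shift and a small rescaling of one
coordinate, and differentiate in the angle of the rotation layer. This yields the
differential equation of the Gaussian characteristic function. The argument also
removes an implicit assumption of finite entropy, determines in which sense the
blocks can be bi-Lipschitz, and extends to convergence of the latent distribution
in Wasserstein distance.
\end{abstract}

\section{Introduction}

A normalizing flow describes a probability density by an invertible map that turns
data into Gaussian noise. In RealNVP \citep{dinh2017} and its descendants, this map
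is a stack of affine coupling blocks. Each block freezes half of the coordinates and
only shifts and rescales the others, so it is not obvious that such stacks can fit
every distribution, especially if every block has to be well-conditioned.

\citet{draxler2024} answer this question in terms of the \emph{loss improvement}
$\Delta$, the largest amount by which one further block can lower the training loss.
Their universality theorem (Theorem~5.4 there) provides flows of increasing depth
with $\Delta\to0$. It draws its meaning from their identification theorem
(Theorem~5.2 there), by which $\Delta=0$ exactly when the latent distribution is
standard normal. Identification takes up most of their proof: they start from the best
block with unrestricted conditioner, imitate it by a ReLU network, deduce that the
latent distribution is spherical, and then single out the Gaussian among spherical
distributions.

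We prove both theorems without finding the best block and without passing through
sphericity. Let $A$ and $B$ be orthonormal coordinates of the latent vector. If no
small shift and no small rescaling of $A$ lowers the loss, then
\[
  \EE[A\,e^{irB}]=0 \qquad\text{and}\qquad \EE[A^2e^{irB}]=\EE[e^{irB}].
\]
Rotate the pair $(A,B)$, differentiate the first equation in the angle, and insert
the second. The result is $\varphi'(r)=-r\varphi(r)$ for the characteristic function
of $B$, so $B$ is standard normal.

Our contributions are:
\begin{itemize}
  \item We prove the identification theorem by this computation in
  Section~\ref{sec:metric}, and the universality theorem by taking a near-minimizer
  of the loss in Section~\ref{sec:universality}. Beyond calculus and dominated
  convergence, we use only that KL divergences are non-negative and that a
  characteristic function determines its distribution.
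  \item We close two gaps in the original argument, described in
  Section~\ref{sec:problems}. Our universality theorem holds for every density with
  finite second moment.
  \item As a supplement, Section~\ref{sec:distribution} shows that the latent
  distributions converge to the standard normal in Wasserstein distance.
\end{itemize}
The proof is complete in Sections~\ref{sec:metric} and~\ref{sec:universality}. It
does not depend on the appendices.

\section{Related Work}

\begin{table}[t]
\centering
\caption{\textbf{Ingredients of the two proofs.} The first four rows are imported
theorems, and the last two are assumptions on the data.}
\label{tab:comparison}
\medskip
\small
\begin{tabular}{lcc}
\toprule
 & \citet{draxler2024} & This paper\\
\midrule
Formula for the optimal block \citep{draxler2020} & used & not used\\
Universal approximation by networks \citep{hornik1991} & used & not used\\
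Characterization of spherical laws \citep{eaton1986} & used & not used\\
Characterization of the Gaussian \citep{bryc1995} & used & not used\\
\midrule
Continuous, positive density & used & not used\\
Finite initial KL divergence & used & not used\\
\bottomrule
\end{tabular}
\end{table}

Universality of coupling flows was shown for weak convergence by
\citet{teshima2020} and for Wasserstein distance by \citet{koehler2021}, in both
cases with ill-conditioned blocks. The closest work to ours is \citet{draxler2024};
see also the thesis of \citet{draxlerthesis}. The loss improvement, the two theorems,
and the idea that a lower bound on the loss forces small improvements are taken from
there. We know of no other proof of these theorems, and Table~\ref{tab:comparison}
compares theirs with ours. Arguments based on a decreasing KL divergence appear
earlier in projection pursuit and Gaussianization \citep{huber1985,chen2000}. The
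recent universality results of \citet{iske2026} and \citet{alvarez2026} concern flows
of differential equations.

Our key computation is an instance of the method of \citet{stein1972}, in the form
for characteristic functions due to \citet{tikhomirov1980}. Deriving Stein's identity
from an infinitesimal rotation is also a known idea. \citet[Theorem~7]{meckes2007},
who attribute it to Stein, use it to bound the distance of a marginal of a spherical
vector $X$ from the normal by $4\,\EE|1-\EE[X_2^2\mid X_1]|$. In our setting no
symmetry is assumed. The stationarity of the loss under shifts takes its place, which
lets one identity replace both the theorem of \citet{eaton1986} and that of
\citet{cambanis1981} and \citet{bryc1995}.

On conditioning, \citet[Theorem~1]{behrmann2021} observe that affine couplings with
non-constant scale are not globally Lipschitz. Section~\ref{sec:problems} draws the
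consequence for the loss improvement.

\section{Background}

\textbf{Affine Coupling Blocks} act on $\RR^D$, where $D=2d\ge2$. A block $h$ applies
a rotation $Q\in SO(D)$, splits the result into a passive half $b$ and an active half
$a$, and returns
\[
  h(z)=\bigl(b,\ s(b)\odot a+t(b)\bigr),\qquad (b,a)=Qz .
\]
The conditioner $(s,t)$, with $s_i>0$, is a ReLU network of arbitrary finite width
with at least two hidden layers. The Jacobian determinant is
$|h'(z)|=\prod_i s_i(b)$. A bounded continuous piecewise linear function of one
variable with finitely many pieces has the form $c+\sum_jc_j\relu(y-y_j)$. Such a
network therefore represents it exactly, since extra layers can pass on a value as
$y=\relu(y)-\relu(-y)$.

\medskip\noindent
\textbf{Normalizing Flows} are finite stacks $f$ of blocks. We write $n(f)$ for the
number of blocks. Given data $X$ with density $p$, the latent vector is $Z=f(X)$, and
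the model density and the loss are
\[
  q_f(x)=\Nn(f(x);0,I)\,|f'(x)|,\qquad \ell(f)=-\EE[\log q_f(X)].
\]
By change of variables, $\int q_f=1$. The divergence
$\KL{p}{q_f}=\ell(f)+\EE[\log p(X)]$ equals the divergence of the law of $Z$ from
$\Nn(0,I)$. Whenever it is finite, differences of $\ell$ are thus differences of KL
divergences.

\section{Universality from Small Coupling Blocks}

We first settle how the statements are to be read, and then prove them in the order
of \citet{draxler2024}.

\subsection{Problems with the Existing Proof}
\label{sec:problems}

The first problem concerns conditioning. \citet{draxler2024} require each block to be
$L$-bi-Lipschitz, but the proof of their Lemma~5.3 bounds only the eigenvalues of the
coupling layer's Jacobian, that is, the scales $s_i$. These conditions differ, since a
block that is Lipschitz on all of $\RR^D$ has constant scales. We cover both readings,
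and a range in between, by one parameter.

\begin{definition}
\label{def:admissible}
Fix $L>1$ and $R\in[0,\infty]$. A block $h$ is \emph{admissible} if $L^{-1}<s_i<L$
everywhere for all $i$, and
\[
  L^{-1}<\frac{\|h(z)-h(z')\|}{\|z-z'\|}<L
  \qquad\text{for all $z\ne z'$ in the slab $\{\|a\|<R\}$.}
\]
\end{definition}

The case $R=0$ is the condition checked in their proof. The case $R=\infty$ is their
literal definition, since the bound on the scales then follows from the second
condition. We prove universality for \emph{every} $R\in[0,\infty]$, and identification
for every $R<\infty$. The latter cannot be improved: for $R=\infty$ the identification
theorem is false (Appendix~\ref{app:global}).

The second problem is that their universality proof needs
$\KL{p}{\Nn(0,I)}<\infty$, which does not follow from their hypotheses
(Appendix~\ref{app:entropy}). We therefore work with $\ell$. From now on, all flows
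consist of admissible blocks, and $X$ has finite second moment. Such a flow $f$ grows
at most linearly and $\log|f'|$ is bounded. Hence $\ell(f)$ is finite and $f(X)$ has
finite second moment.

\subsection{Convergence Metric}
\label{sec:metric}

\begin{definition}
\label{def:delta}
For a random vector $Z$ with finite second moment, the \emph{gain} of a block $h$ and
the \emph{loss improvement} are
\begin{equation}
\label{eq:gain}
  G(h;Z)=\EE\bigl[\tfrac12\|Z\|^2-\tfrac12\|h(Z)\|^2+\log|h'(Z)|\bigr],
  \qquad
  \Delta(Z)=\sup_{h\text{ admissible}}G(h;Z).
\end{equation}
\end{definition}

For $Z=f(X)$ we have $G(h;Z)=\ell(f)-\ell(h\circ f)$. So $\Delta$ agrees with
$\Delta_{\mathrm{affine}}$ of \citet[Definition~5.1]{draxler2024} whenever the latter
is defined. The identity block has gain zero, so $\Delta\ge0$.

\begin{theorem}[Identification]
\label{thm:identification}
Let $R<\infty$ and let $Z$ have finite second moment. Then
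\[
  \Delta(Z)=0\quad\Longleftrightarrow\quad Z\sim\Nn(0,I).
\]
\end{theorem}

All that we need from the architecture is the following estimate. For $r\ge0$, put
\[
  \epsilon_r=\frac{1-L^{-1}}{2(1+r+rR)}<\frac12 .
\]

\begin{lemma}
\label{lem:probe}
Under the same assumptions, let $A=u\cdot Z$ and $B=v\cdot Z$ for orthonormal vectors
$u,v$. For $r\ge0$ and $0<\epsilon\le\epsilon_r$,
\[
  \max\Bigl\{\bigl|\EE[A\,e^{irB}]\bigr|,\ \bigl|\EE[(A^2-1)\,e^{irB}]\bigr|\Bigr\}
  \le\frac{\Delta(Z)}{\epsilon}+\epsilon\,\bigl(1+\EE[A^2]\bigr).
\]
\end{lemma}

\begin{proof}
Choose $Q\in SO(D)$ with $a_1=u\cdot z$ and $b_1=v\cdot z$. For $D=2$ this may require
replacing $u$ by $-u$, which does not affect the claim. Let $g:\RR\to[-1,1]$ be
$r$-Lipschitz and piecewise linear with finitely many pieces. Consider the two blocks
whose coupling layers change only $a_1$, by
\[
  a_1\mapsto a_1-\epsilon g(b_1)
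  \qquad\text{and}\qquad
  a_1\mapsto\bigl(1-\epsilon g(b_1)\bigr)\,a_1 .
\]
On the slab, each layer differs from the identity by a map with Lipschitz constant at
most $\kappa=\epsilon(1+r+rR)<1-L^{-1}$. So the scales and the distance ratios lie in
$[1-\kappa,1+\kappa]\subset(L^{-1},L)$, and both blocks are admissible. Inserting them
into \eqref{eq:gain}, and using $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$, gives
\begin{align*}
  \Delta(Z)&\ge\epsilon\,\EE[A\,g(B)]-\tfrac12\epsilon^2,\\
  \Delta(Z)&\ge\epsilon\,\EE[(A^2-1)\,g(B)]-\epsilon^2\bigl(1+\tfrac12\EE[A^2]\bigr).
\end{align*}
The function $y\mapsto\cos(ry+\alpha)$ is a pointwise limit of such $g$: interpolate
it on ever finer and longer grids, and extend by constants. By dominated convergence,
both inequalities hold for it too. Maximize each over the phase $\alpha$ and divide by
$\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identification}]
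If $Z\sim\Nn(0,I)$, then $G(h;Z)=-\KL{\Nn(0,I)}{q_h}\le0$ for every $h$, so
$\Delta(Z)=0$.

For the converse, take $A,B$ as in the lemma and rotate them:
\[
  A_\theta=A\cos\theta-B\sin\theta,\qquad B_\theta=A\sin\theta+B\cos\theta .
\]
Then $\partial_\theta A_\theta=-B_\theta$ and $\partial_\theta B_\theta=A_\theta$.
Define three functions of $(r,\theta)$:
\[
  \varphi=\EE[e^{irB_\theta}],\qquad
  m=\EE[A_\theta\,e^{irB_\theta}],\qquad
  w=\EE[(A_\theta^2-1)\,e^{irB_\theta}].
\]
The finite second moment allows us to differentiate under the expectation:
\begin{equation}
\label{eq:key}
  \partial_\theta m
  =\EE\bigl[(-B_\theta+irA_\theta^2)\,e^{irB_\theta}\bigr]
  =i\,(\partial_r\varphi+r\varphi+rw).
\end{equation}
If $\Delta(Z)=0$, then Lemma~\ref{lem:probe} with $\epsilon\to0$ gives $m=w=0$ for all
$r\ge0$ and all $\theta$. So $\partial_r\varphi=-r\varphi$. As $\varphi=1$ at $r=0$,
we get $\varphi=e^{-r^2/2}$. At $\theta=0$ this reads
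$\EE[e^{irv\cdot Z}]=e^{-r^2/2}$ for every unit vector $v$ and every $r\ge0$. Hence
$Z\sim\Nn(0,I)$.
\end{proof}

\subsection{Universality of Affine Coupling Flows}
\label{sec:universality}

\begin{theorem}[Universality]
\label{thm:universality}
Let $L>1$ and $R\in[0,\infty]$, and let $X$ have a density $p$ with finite second
moment. Then there are flows $f_n$ consisting of $n$ admissible affine coupling blocks
such that
\[
  \Delta(f_n(X))\xrightarrow{n\to\infty}0 .
\]
\end{theorem}

With $R=\infty$, this contains Theorem~5.4 of \citet{draxler2024} as literally stated.
The reason it holds is that a flow whose loss is almost minimal among all flows cannot
gain much from one more block. If the KL divergence is infinite, the loss may be
unbounded below, and we repair this by charging a small price for each block.

\begin{proof}
Let $\delta>0$, and choose $M$ with $\PP(p(X)>M)\cdot D\log L\le\delta$. For any flow
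$f$, use $\log q_f\le q_f$ where $p\le M$, and $\log q_f\le n(f)\,D\log L$ elsewhere.
Since $\int q_f=1$, this gives
\[
  -\ell(f)=\int p\log q_f\le M+\delta\,n(f).
\]
So $\ell(f)+\delta\,n(f)$ is bounded below. Pick a flow $f$ within $\delta$ of its
infimum. For every admissible $h$, the flow $h\circ f$ has one more block, so
$\ell(f)-\ell(h\circ f)\le2\delta$. That is, $\Delta(f(X))\le2\delta$. Identity blocks
extend $f$ to every greater depth. As $\delta$ was arbitrary, the infimum of $\Delta$
over flows of depth $n$ tends to zero.
\end{proof}

The same flows are available in any architecture whose couplings can represent the
affine ones. This recovers the extension to more expressive couplings
\citep[Corollary~5.5]{draxler2024}.

\subsection{Convergence in Distribution}
\label{sec:distribution}

This subsection goes beyond the original theorems. Knowing where $\Delta$ vanishes
does not yet show that $\Delta(Z_n)\to0$ forces $Z_n$ to converge in distribution.
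Averaging \eqref{eq:key} over the angle supplies this implication. We write $W_2$ for
the quadratic Wasserstein distance between the laws of its arguments.

\begin{proposition}
\label{prop:quantitative}
Let $R<\infty$, let $Z$ have finite second moment, and let $\xi\in\RR^D$. If
$\Delta(Z)\le\epsilon_{\|\xi\|}^2$, then
\[
  \bigl|\EE[e^{i\xi\cdot Z}]-e^{-\|\xi\|^2/2}\bigr|\le6\,(1+\pi\|\xi\|)\sqrt{\Delta(Z)},
  \qquad
  \bigl|\EE\|Z\|^2-D\bigr|\le6D\sqrt{\Delta(Z)}.
\]
In particular, $\Delta(Z_n)\to0$ implies $W_2(Z_n,\Nn(0,I))\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:quantitative}. The proposition also applies to the
layer-wise training of \citet{draxler2024}. Suppose that $K=\KL{p}{\Nn(0,I)}$ is
finite and that each new block gains at least half of the current $\Delta$. Their
telescoping argument gives $\sum_n\Delta(Z_n)\le2K$ for the successive latent vectors
$Z_n$. For $R<\infty$, these therefore converge to $\Nn(0,I)$ in $W_2$.

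For $R=\infty$ the implication fails, but both kinds of convergence can still be
achieved together. Appendix~\ref{app:globalflow} gives a direct construction.

\begin{proposition}
\label{prop:globalflow}
For $R=\infty$, the flows in Theorem~\ref{thm:universality} can be chosen such that
also $W_2(f_n(X),\Nn(0,I))\to0$.
\end{proposition}

\noindent\textbf{Limitations:} We do not settle the conjecture of
\citet{draxler2024} that layer-wise training converges in KL divergence. As in their
theorem, the convergence statements refer to the latent distribution, and the constant
$L$ controls each block separately, not the whole flow.

\section{Conclusion}

The universality of affine coupling flows rests on three observations:
\begin{enumerate}
  \item A nearly optimal flow leaves little for one more block to gain.
  \item If small shifts and rescalings gain nothing, then $\EE[Ae^{irB}]$ and
  $\EE[(A^2-1)e^{irB}]$ vanish for all orthonormal coordinates $A,B$.
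  \item One derivative in the rotation angle turns these two conditions into
  $\varphi'=-r\varphi$.
\end{enumerate}
In particular, the Gaussian is already detected by blocks close to the identity that
read one coordinate and modify one other.

\appendix

\section{Counterexamples}

\subsection{Identification Fails for Globally Bi-Lipschitz Blocks}
\label{app:global}

Let $R=\infty$ and let $h$ be admissible. The images of $(b,a)$ and $(b',a)$ under the
coupling layer differ in their active half by
\[
  (s(b)-s(b'))\odot a+t(b)-t(b').
\]
This must stay bounded as $a$ varies, so $s$ is constant
\citep[compare][Theorem~1]{behrmann2021}.

Now take $Z\sim\frac12\Nn(0,\frac12I)+\frac12\Nn(0,\frac32I)$. Its density is smooth
and positive, and it is not standard normal because $\EE[Z_1^4]=15/4$. For every
rotation, $(b,a)=QZ$ satisfies $\EE[a_i^2]=1$, and $\EE[a_it_i(b)]=0$ by the symmetry
$a\mapsto-a$. Therefore
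\[
  G(h;Z)=\sum_{i=1}^d\Bigl(\log s_i-\tfrac12(s_i^2-1)-\tfrac12\EE[t_i(b)^2]\Bigr)\le0,
\]
and $\Delta(Z)=0$.

\subsection{The Initial KL Divergence Can Be Infinite}
\label{app:entropy}

Let $p=\sum_{k\ge1}2^{-k}\Nn(ke_1,\exp(-2^k)I)$, where $e_1$ is the first unit vector.
The series converges locally uniformly, so $p$ is continuous and positive. Its second
moment is finite. Under the $k$-th mixture component, bound $p$ from below by its
$k$-th summand. This gives
\[
  \EE[\log p(X)]\ge\sum_{k\ge1}2^{-k}
  \Bigl(\tfrac D2\,2^k-\tfrac D2\log(2\pi e)-k\log2\Bigr)=\infty .
\]
So $\KL{p}{q_f}=\infty$ for every flow $f$ of admissible blocks.

\section{Proofs on Convergence in Distribution}

We use the standard fact that, for distributions on $\RR^D$ with finite second moment,
convergence in $W_2$ is equivalent to weak convergence together with convergence of
$\EE\|\cdot\|^2$ \citep[Theorem~6.9]{villani2009}.

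\subsection{Proof of Proposition~\ref{prop:quantitative}}
\label{app:quantitative}

\begin{proof}
By Theorem~\ref{thm:identification} we may assume $\Delta(Z)>0$. Put
$\epsilon=\sqrt{\Delta(Z)}$, so that Lemma~\ref{lem:probe} applies for all
$0\le r\le\|\xi\|$. At $r=0$ it gives
\[
  |\EE[A^2]-1|\le2\epsilon+\epsilon\,\EE[A^2]\le1+\tfrac12\EE[A^2],
\]
so $\EE[A^2]\le4$ in every direction. The bound of the lemma is thus at most
$6\epsilon$. Summing the case $r=0$ over an orthonormal basis proves the second claim.

For the first, write $\xi=\|\xi\|v$ with a unit vector $v$, pick a unit vector
$u\perp v$, and take $\varphi,m,w$ as in \eqref{eq:key}. We have
$|m|,|w|\le6\epsilon$ for $r\le\|\xi\|$. Let $\bar\varphi(r)$ be the average of
$\varphi(r,\theta)$ over $\theta\in[-\pi,\pi]$. The left side of \eqref{eq:key}
averages to zero by periodicity, so $|\bar\varphi'+r\bar\varphi|\le6\epsilon r$.
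Multiplying by $e^{r^2/2}$ and integrating yields
\[
  \bigl|\bar\varphi(r)-e^{-r^2/2}\bigr|
  \le e^{-r^2/2}\int_0^r6\epsilon\rho\,e^{\rho^2/2}\,d\rho\le6\epsilon .
\]
Moreover $\partial_\theta\varphi=irm$, which is the relation behind the theorem of
\citet{eaton1986}. It gives $|\varphi(r,0)-\bar\varphi(r)|\le6\pi r\epsilon$. Adding
the two bounds at $r=\|\xi\|$ proves the first claim. Convergence in $W_2$ now follows
from L\'evy's continuity theorem and the fact above.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:globalflow}}
\label{app:globalflow}

We shrink the active half, as \citet{koehler2021} do, and overwrite it with a rapidly
oscillating function of the passive half. Such functions are a known source of nearly
independent noise \citep{bailey2018,perekrestenko2020}.

\begin{proof}
\emph{Step 1: Replacing one half.} Let $(B,A)$ be a random vector in
$\RR^d\times\RR^d$ with a density and finite second moment, and let $\eta>0$. We find
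a flow whose output is within $W_2$-distance $\eta$ of $(B,Y)$, where
$Y\sim\Nn(0,I_d)$ is independent of $B$.

Choose a continuous, $1$-periodic, piecewise linear function $T$ whose distance in
$L^2(0,1)$ from the standard normal quantile function is less than $\eta/\sqrt d$. We
apply $T$ coordinatewise. If $U$ is uniform on the torus $\RR^d/\mathbb Z^d$ and
independent of $B$, then $W_2((B,T(U)),(B,Y))<\eta$. By the Riemann--Lebesgue lemma,
\[
  \EE\bigl[e^{i\xi\cdot B+2\pi iNk\cdot B}\bigr]\xrightarrow{N\to\infty}0
  \qquad\text{for all }\xi\in\RR^d,\ k\in\mathbb Z^d\setminus\{0\}.
\]
So $(B,NB\bmod1)$ converges weakly to $(B,U)$. Since $T$ is bounded and continuous,
$(B,T(NB))$ converges to $(B,T(U))$ in $W_2$.

Let $t_N(b)$ be $T(Nb)$, evaluated after clipping each coordinate of $b$ to $[-N,N]$.
This is a finite ReLU network, and $A/N+t_N(B)-T(NB)\to0$ in mean square. For large
$N$, the layer $(b,a)\mapsto(b,\,a/N+t_N(b))$ therefore achieves the distance $\eta$.
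It is the composition of $J$ blocks $a\mapsto N^{-1/J}a$ followed by $J$ blocks
$a\mapsto a+t_N(b)/J$, all with $Q=I$. For large $J$, each of them is globally
$L$-bi-Lipschitz.

\emph{Step 2: Replacing both halves.} Apply Step~1 to $X$. The output $(B,A')$ has a
density and finite second moment, and $W_2(A',\Nn(0,I_d))\le\eta$. Apply the rotation
$(b,a)\mapsto(a,-b)$, which is an admissible block, and then Step~1 again. The result
$Z$ is within $\eta$ of $(A',Y)$ with $Y\sim\Nn(0,I_d)$ independent of $A'$. Hence
$\omega:=W_2(Z,\Nn(0,I))\le2\eta$.

\emph{Step 3: Bounding the loss improvement.} Write
$\|V\|_2=(\EE\|V\|^2)^{1/2}$, and couple $Z$ with $Z_*\sim\Nn(0,I)$ so that
$\|Z-Z_*\|_2=\omega$. Let $h$ be admissible. By Appendix~\ref{app:global}, $|h'|$ is
constant. Put $\tilde h=h-\EE[h(Z)]$, and define its gain by \eqref{eq:gain} as well.
The mean minimizes the mean squared distance, so
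\[
  G(h;Z)\le G(\tilde h;Z),\qquad
  \|\tilde h(Z)\|_2\le\|h(Z)-h(0)\|_2\le L\|Z\|_2 .
\]
Also $\|\tilde h(Z_*)\|_2\le\|\tilde h(Z)\|_2+L\omega$, and $G(\tilde h;Z_*)\le0$
because it is the negative of a KL divergence. Subtracting the two gains cancels the
constant Jacobian:
\begin{align*}
  2G(h;Z)&\le2G(\tilde h;Z)-2G(\tilde h;Z_*)
   =\|Z\|_2^2-D+\|\tilde h(Z_*)\|_2^2-\|\tilde h(Z)\|_2^2\\
  &\le\|Z\|_2^2-D+L^2\omega\,(2\|Z\|_2+\omega).
\end{align*}
This bound does not depend on $h$. It tends to zero with $\eta$, since
$\bigl|\|Z\|_2-\sqrt D\bigr|\le\omega\le2\eta$. Thus a single flow makes both
$\Delta(Z)$ and $W_2(Z,\Nn(0,I))$ as small as we wish, and identity blocks extend it
to every greater depth.
\end{proof}

\end{document}
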